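# A short proof of the representation theorem for structural message-passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural message-passing (SMP) lets each node of a graph hold a matrix with one row per node. Its main theoretical guarantee, due to Vignac, Loukas and Frossard, is that a permutation equivariant SMP network of depth $\Delta+1$ and width $2d_{\max}+c_X+nc_Y$ can identify an attributed graph from the output at any single node. The original argument builds a new orthogonal embedding of the graph at every layer and treats attributes separately. We give a short, self-contained proof based on two observations. First, if every node writes its neighborhood in its own row, then $\Delta$ plain summations deliver the whole graph to all nodes. Second, one minimization over relabellings then removes the dependence on the node order. The width drops to $2+c_X+nc_Y$. We also show that the theorem becomes false if equivariance is required of every hidden layer, and not only of the network.

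## 1 Introduction

Message-passing networks on anonymous nodes are no better at separating graphs than the Weisfeiler–Lehman test [2, 3]. Node identifiers lift this restriction, but the output may then depend on how they were assigned. Vignac, Loukas and Frossard [1] introduced SMP in order to use identifiers while keeping the output equivariant. Their main result (Theorem 2 of [1], stated formally as Theorem 3) says that such a network can separate all non-isomorphic attributed graphs within explicit bounds on depth and width.

The proof in [1] maintains at each node a family of vectors whose orthogonality relations describe the edges seen so far. Each layer decodes the families of the neighbors, merges the resulting graphs, and encodes the union again with a theorem of Maehara and Rödl [4]. Node attributes need a second propagation rule. Edge attributes need a third construction, based on matrix square roots.

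This note dispenses with all of these steps. The neighbors and attributes of a node fit in a single row. Different nodes use different rows, so contexts can be added without mixing their records. Propagation is then multiplication by $I+A$, and its correctness is the positivity of $(I+A)^\Delta$. The node order has to be dealt with only once, in the last update. The resulting proof (Appendix A) uses no external theorem.

The theorem of [1] asks for an equivariant *network*, and this is what we construct. The argument in [1] goes further and asserts that each hidden layer can be made equivariant. We show that this stronger assertion is false at every depth and width. Every correct proof must therefore let some hidden state depend on the node order, as ours does.

**Notation.** Graphs are simple, on the node set $V=\{1,\dots,n\}$. We take $n\ge2$, since a single node need only return its attributes. A graph $G$ has adjacency matrix $A$, neighborhoods $N_i$, distance $d$, node attributes $x_i\in\mathbb R^{c_X}$ and edge attributes $y_{ij}\in\mathbb R^{c_Y}$, with $y_{ij}=0$ on non-edges. Attributes are row vectors, and $e_i\in\mathbb R^n$ is the $i$-th one-hot column vector.

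For $\pi\in\mathfrak S_n$, the graph $\pi.G$ is obtained by renaming each node $j$ as $\pi(j)$. Two graphs are isomorphic if $G'=\pi.G$ for some $\pi$, attributes included. On arrays, $\pi$ acts on the axes indexed by nodes. Thus $(\pi.U)[\pi(j)]=U[j]$ for a matrix with one row per node, and $(\pi.P)[\pi(j),\pi(k)]=P[j,k]$ for an array indexed by pairs of nodes.

## 2 Related work

### 2.1 Permutation equivariant graph neural networks

Universal invariant and equivariant networks can be built from tensors of high order [5, 6]. SMP [1] uses tensors of order two together with unrestricted local functions. Its universality is quoted in later work [7], and we know of no proof of the theorem other than the original. We borrow two ideas from [1]: summing one-hot contexts computes powers of the adjacency matrix (Section 3.1 there), and nodes can gather the graph by passing around adjacency information (the warm-up in Appendix B.1 there).

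Distance-regular graphs are a standard source of counterexamples for networks that refine the states of node pairs [8, 9], and our negative result follows that tradition. An SMP aggregator may inspect the contexts of all neighbors jointly, so we need a stronger form of regularity, which projective planes provide.

### 2.2 Non-equivariant graph neural networks

In distributed computing, it is classical that nodes with identifiers can collect the entire graph and then decide locally [10]. Loukas [11] transferred this principle to message-passing networks of unbounded width, and noted that identifiers are compatible with equivariance when the output does not depend on them. This is the closest precursor of our proof.

Dependence on a labelling can be removed by averaging over relabellings [12], or by taking a minimum over them, which is the usual definition of a canonical form [13]. Soeteman et al. [14] show that identifier-invariant networks with sum aggregation and arbitrary updates express all strongly local Boolean node queries. For ordinary message-passing, Bechler-Speicher et al. [15] show that invariance to identifiers in every layer cancels their benefit, whereas invariance in the last layer alone does not. Our Proposition 1 is a counterpart for SMP.

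The strategy of gathering and then canonicalizing is therefore not new. Our contribution is a direct realization of it that meets all the requirements of [1] together: the depth, the width, real attributes, and equivariance of the matrix-valued output.

## 3 Structural message-passing

### 3.1 Method

We recall the model of [1].

**Initialization.** Node $i$ starts with the local context $U_i^{(0)}=e_i\,(1,x_i)\in\mathbb R^{n\times(1+c_X)}$. Its only non-zero row is row $i$.

**Layers.** Contexts evolve according to
$$
U_i^{(l+1)}=u^{(l)}\Big(U_i^{(l)},\ \phi\big(\{m^{(l)}(U_i^{(l)},U_j^{(l)},y_{ij})\}_{j\in N_i}\big)\Big),
$$
where $\phi$ is a symmetric aggregator. As in the representation theorem of [1], these functions are arbitrary and are evaluated exactly. The *depth* is the number of layers, and the *width* is the largest number of columns of a context. We write $f(G)[i]$ for the last context of node $i$.

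**Pooling.** To obtain node or graph predictions, a function on sets of rows is applied to each final context. The results may then be averaged over the nodes.

### 3.2 Analysis

The statements are collected here and proved in the appendices.

**Equivariance.** A network $f$ is *permutation equivariant* if
$$
f(\pi.G)[\pi(i)]=\pi.\big(f(G)[i]\big)\qquad\text{for all }G,\ \pi,\ i .
$$
The layers see node indices only through the contexts. Hence this condition also says that changing the one-hot encoding only reorders the rows of each output, as demanded in [1, Section 3.2].

We call a network *layerwise equivariant* if, for every $l$, its first $l$ layers form an equivariant network. This holds in particular when each layer is equivariant, for instance under the sufficient conditions of [1, Theorem 1].

**Representation and expressive power.** Let $S$ be the class of attributed graphs on $V$ with diameter at most $\Delta$ and degree at most $d_{\max}$. We assume that $S$ is non-empty, so that $\Delta,d_{\max}\ge1$.

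**Theorem 1 (Representation power, informal).** *Some permutation equivariant SMP network of depth $\Delta+1$ and width $2+c_X+nc_Y\le 2d_{\max}+c_X+nc_Y$ has the following property: its output at any one node determines a graph of $S$, with its attributes, up to isomorphism.*

In the first layer, node $i$ fills its own row with a record of its neighbors and attributes. The other $\Delta$ layers add up neighboring contexts. Every row is then a positive multiple of the corresponding record, so each node knows the labelled graph. The last update replaces this labelled description by an equivariant one. Universality follows from the same construction.

**Corollary 1 (Expressive power).** *Let $f$ be the network of Theorem 1. For every equivariant $h:S\to\mathbb R^{n\times c}$, there is an equivariant function $\sigma$ on sets of rows such that $\sigma(f(G)[i])=h(G)$ for all $G\in S$ and $i\in V$. Every invariant function on $S$ is obtained by a further averaging.*

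The corresponding corollary in [1] is stated with depth $\Delta$, but the extra layer cannot be dropped in general. In a triangle with edge attributes, the context of node 1 after one layer does not depend on $y_{23}$.

Finally, the equivariance requirement of Theorem 1 cannot be extended to the hidden layers.

**Proposition 1.** *There are two non-isomorphic graphs $G,G'$ without attributes, with 182 nodes, degree 10 and diameter 3, such that the following holds. For every layerwise equivariant SMP network $f$, of any depth and width, and all nodes $i,i'$, the matrices $f(G)[i]$ and $f(G')[i']$ agree up to a permutation of their rows.*

The step of [1, Appendix B.2] that fails is the equivariant choice of an orthogonal embedding. Consider a triangle seen from node 1. Equivariance forces rows 2 and 3 to be equal, whereas the edge $\{2,3\}$ requires them to be orthogonal unit vectors.

## 4 Implementation

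Our network aggregates by summation throughout. Its first layer is polynomial in its inputs, and the remaining layers are linear and parameter-free, apart from a readout in the last update. Table 1 compares the two arguments.

| | Argument of [1] | This note |
|---|---|---|
| Topology | orthogonal embedding [4], recomputed at each layer | one integer per node, computed once |
| Node attributes | separate propagation rule | part of the same record |
| Edge attributes | eigendecomposition and square root at each layer | part of the same record |
| Propagation | decode, merge, encode | multiply by $I+A$ |
| Equivariance | asserted for each layer | checked once, at the output |
| Width | $2d_{\max}+c_X+nc_Y$ | $2+c_X+nc_Y$ |

*Table 1: Ingredients of the two arguments.*

**Complexity.** Like the original, our theorem concerns representation and makes no claim of efficiency. The readout is discontinuous, enumerates permutations, and returns integers of $O(n^2\log n)$ bits. Some isomorphism test is unavoidable, since comparing the output rows of any network that satisfies the theorem decides isomorphism on $S$. Real attributes are only copied, scaled, added and compared. We never pack several of them into the digits of one number.

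## 5 Conclusion

The representation theorem for SMP follows from one record per node, $\Delta$ summations, and one minimum over relabellings. This proof also shows where symmetry must be broken: the output of a complete network can be equivariant, but its hidden states cannot all be. It would be interesting to characterize exactly which graphs layerwise equivariant SMP networks identify.

## Broader Impact

This note is theoretical. Its practical message is that universality should not be assumed for SMP architectures assembled entirely from equivariant layers.

## A Proof of Theorem 1

The formal statement below is Theorem 3 of [1], with $2$ in place of $2d_{\max}$ in the width.

**Theorem 2 (Representation power, formal).** *There is a permutation equivariant SMP network $f$ of depth $\Delta+1$ and width $2+c_X+nc_Y$ such that, for all $G,G'\in S$:*

- *If $G$ and $G'$ are not isomorphic, then $\pi.(f(G)[i])\ne f(G')[j]$ for all nodes $i,j$ and all $\pi\in\mathfrak S_n$.*
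- *If $G$ and $G'$ are isomorphic, then there is a single $\pi\in\mathfrak S_n$ such that $\pi.(f(G)[i])=f(G')[j]$ for all nodes $i,j$.*

### A.1 Every node learns the labelled graph

Define the *record* of node $j$ by
$$
r_j=\Big(1,\ x_j,\ \sum_{k\in N_j}2^k,\ y_{j1},\dots,y_{jn}\Big)\in\mathbb R^{2+c_X+nc_Y}.
$$
The binary digits of the sum give $N_j$, so the matrix $R(G)$ with rows $r_1,\dots,r_n$ determines $G$.

Let $\phi$ be the sum. In the first layer, the message function reads $e_i$ and $e_j$ from the first columns of $U_i^{(0)}$ and $U_j^{(0)}$. It returns the matrix
$$
e_i\,\big(2^j,\ 0,\dots,0,\ y_{ij},\ 0,\dots,0\big),
$$
where $y_{ij}$ occupies the $j$-th of $n$ blocks of length $c_Y$. The update appends the sum of the messages to the columns of $U_i^{(0)}$. This gives $U_i^{(1)}=e_ir_i$.

Each of the next $\Delta$ layers performs $U_i\leftarrow U_i+\sum_{j\in N_i}U_j$. Node $i$ then holds the matrix $T_i$ with rows
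$$
T_i[j]=(I+A)^\Delta[i,j]\;r_j .
$$
The coefficient is positive if $d(i,j)\le\Delta$, and zero otherwise. Since $r_j$ starts with $1$, dividing each row by its first entry turns $T_i$ into $R(G)$ whenever all nodes lie within distance $\Delta$ of $i$.

### A.2 Every node forgets the labelling

Let $\mathcal X=\{x_j:j\in V\}$ and $\mathcal Y=\{y_{jk}:j,k\in V\}$ be the sets of attribute values of $G$. Rank the elements of each set lexicographically, starting from $1$. Define $P_G\in\{0,\dots,n^2\}^{n\times n}$ by
$$
P_G[j,k]=\begin{cases}\text{the rank of }x_j&\text{if }k=j,\\ \text{the rank of }y_{jk}&\text{if }k\in N_j,\\ 0&\text{otherwise.}\end{cases}
$$
The triple $(P_G,\mathcal X,\mathcal Y)$ determines $G$, and the triple of $\pi.G$ is $(\pi.P_G,\mathcal X,\mathcal Y)$.

Let $\operatorname{code}(P)$ be the integer whose digits in base $n^2+1$ are the entries of $P$, read row by row. This map is injective. Define $F(G)\in\mathbb R^{n\times(1+c_X+nc_Y)}$ by
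$$
F(G)[j]=\Big(\min_{\alpha\in\mathfrak S_n:\ \alpha(j)=1}\operatorname{code}(\alpha.P_G),\ \ x_j,\ \ \operatorname{sort}(y_{j1},\dots,y_{jn})\Big),
$$
where the $n$ vectors are sorted lexicographically.

**Lemma 1.** *(a) $F(\pi.G)=\pi.F(G)$ for all $\pi$. (b) If $F(G)$ and $F(G')$ have the same set of rows and $F(G)[j]=F(G')[j']$, then $G'=\tau.G$ for some $\tau$ with $\tau(j)=j'$.*

*Proof.* (a) Node $\pi(j)$ of $\pi.G$ has the same attribute and the same sorted list as node $j$ of $G$. The two minima also agree, because $\alpha\mapsto\alpha\pi$ is a bijection from the permutations sending $\pi(j)$ to $1$ onto those sending $j$ to $1$.

(b) The sets $\mathcal X$ and $\mathcal Y$ can be read off the set of rows, so $G$ and $G'$ share them. Equality of the two minima gives $\alpha.P_G=\beta.P_{G'}$ for some $\alpha,\beta$ with $\alpha(j)=\beta(j')=1$. Let $\tau=\beta^{-1}\alpha$. Then $\tau(j)=j'$, and $\tau.G$ has the same triple as $G'$. ∎

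### A.3 Conclusion

Compose the last update of Section A.1 with the following readout. Divide each row by its first entry, and return $F(G)$ if the result equals $R(G)$ for some graph $G$. Return $0$ in all other cases, including when a first entry vanishes. The readout is well defined because $R$ is injective.

The resulting network has depth $\Delta+1$ and width $2+c_X+nc_Y$. On every graph with node set $V$, it computes
$$
f(G)[i]=\begin{cases}F(G)&\text{if }d(i,j)\le\Delta\text{ for all }j,\\ 0&\text{otherwise.}\end{cases}
$$
By Lemma 1(a), $f$ is equivariant. For $G\in S$, we have $f(G)[i]=F(G)$ at every node.

If $\pi.F(G)=F(G')$ for some $\pi$, then $G$ and $G'$ are isomorphic by Lemma 1(b). This proves the first item. If $G'=\pi.G$, then $F(G')=\pi.F(G)$ by Lemma 1(a). This proves the second. ∎

## B Proof of Corollary 1

Given a matrix $U$ and an index $k$, choose $G\in S$ and $j\in V$ such that $F(G)$ has the same set of rows as $U$ and $F(G)[j]=U[k]$. Set $\sigma(U)[k]=h(G)[j]$, or $0$ if no such pair exists.

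By Lemma 1(b) and the equivariance of $h$, this value does not depend on the chosen pair. It depends only on $U[k]$ and on the set of rows of $U$, so $\sigma$ is equivariant. By construction, $\sigma(f(G)[i])=\sigma(F(G))=h(G)$. In particular, node $i$ finds its own prediction in row $i$.

For an invariant function, apply this to the equivariant function that repeats its value in all $n$ rows, and average the predictions. ∎

## C Proof of Proposition 1

A projective plane of order 9 has 91 points and 91 lines. Its incidence graph is bipartite and 10-regular, and any two distinct nodes on the same side have exactly one common neighbor. Such nodes are thus at distance 2, while non-adjacent nodes on opposite sides are at distance 3. Let $\mathcal P$ be the class of all these graphs, with all labellings by $V=\{1,\dots,182\}$.

We use one published fact: there is a projective plane of order 9 that is not isomorphic to the Desarguesian plane $PG(2,9)$ [16]. An isomorphism between incidence graphs either preserves or exchanges the two sides, and $PG(2,9)$ is isomorphic to its dual. Hence $\mathcal P$ contains two non-isomorphic graphs.

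**Lemma 2.** *Let $G,G'\in\mathcal P$, and suppose that $d_G(i,k)=d_{G'}(i',k')$. There is a permutation $\pi$ with $\pi(i)=i'$ and $\pi(k)=k'$ such that*
$$
d_{G'}(\pi(j),\pi(v))=d_G(j,v)\qquad\text{for all }j\in N_i\cup\{i\}\text{ and }v\in V.
$$

*Proof.* Node $i$ has 10 neighbors, and each of them has 9 other neighbors, which we call its children. Every node at distance 2 from $i$ is the child of exactly one neighbor. This defines a rooted tree of depth two. The 81 nodes outside the tree are at distance 3 from $i$.

A neighbor $j$ of $i$ is at distance 1 from $i$ and from its own children, at distance 3 from all other children, and at distance 2 from every remaining node other than itself. So the tree determines all distances from $N_i\cup\{i\}$, by a rule that is the same for all $G$ and $i$.

Any isomorphism between the trees rooted at $i$ and $i'$, extended by any bijection between the two sets of 81 remaining nodes, therefore preserves these distances. Since $k$ and $k'$ lie at the same level, it can be chosen to send $k$ to $k'$. ∎

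Now fix a layerwise equivariant network. We show by induction on $l$ that there is a function $g_l$ with
$$
U_i^{(l)}(G)[k]=g_l\big(d_G(i,k)\big)\qquad\text{for all }G\in\mathcal P\text{ and }i,k\in V.\tag{1}
$$
This holds for $l=0$, by the one-hot initialization.

Assume (1) for $l$. Take $G,i,k$ and $G',i',k'$ with $d_G(i,k)=d_{G'}(i',k')$, let $\pi$ be given by Lemma 2, and put $H=\pi.G\in\mathcal P$. Node $i'$ has the same neighbors in $H$ as in $G'$. Moreover, the distances from $i'$ and from each of these neighbors are the same in both graphs. By (1), layer $l+1$ receives identical inputs at node $i'$ in $H$ and in $G'$. Therefore
$$
U_{i'}^{(l+1)}(G')[k']=U_{i'}^{(l+1)}(H)[k']=U_i^{(l+1)}(G)[k],
$$
where the second equality is the equivariance of the first $l+1$ layers. This proves (1) for $l+1$.

Every node of every graph in $\mathcal P$ has $1$, $10$, $90$ and $81$ nodes at distances $0$, $1$, $2$ and $3$, respectively. By (1), all output contexts have the same multiset of rows. This applies in particular to the two non-isomorphic graphs found above. ∎
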